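# How Fast Does N-simplicial Attention Collapse?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dussolle and Liò proved that pure N-simplicial attention over-smooths at a cubic rate, provided the residual is small and the features stay bounded. We remove both conditions for every order $N\ge2$. For one layer we prove an unconditional cubic inequality whose constant has the optimal order $N^2$, in place of $4^N$. For deep stacks we find the exact worst-case rates, which change at $N=3$. Our main result concerns independent Gaussian weights of arbitrary variances and any input without a zero token. Almost surely, either the residual after $t$ layers is at most $\exp(-\theta\max(3,N)^t)$ for some $\theta>0$ and all large $t$, or the tokens form exactly two clusters pointing in opposite directions. This holds even when the token norms explode, and the base $\max(3,N)$ is optimal.

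## 1 Introduction

N-simplicial attention lets each token attend to $N$-tuples of tokens (Clift et al., 2019 and Roy et al., 2025 for $N=2$; Dussolle and Liò, 2025 in general). For ordinary attention, $N=1$, Dong et al. (2021) showed that a stack without skip connections drives the tokens to a common vector at a cubic rate. Later work covers masks (Wu et al., 2024), Sinkhorn normalization (Lapenna et al., 2026) and the exact third-order expansion near consensus (Konda, 2026).

The closest work to ours is Theorem 3.1 of Dussolle and Liò (2025), which carries the cubic bound over to order $N$. Their bound contains the factor $\|X\|^{2(N-1)}$. Since the values have degree $N$, this factor can grow doubly exponentially with depth, and the bound then gives no decay. We study the norm and the residual together.

**Contributions.**

- **A sharp one-layer bound:** we remove the smallness condition and the input-dependent constant, and obtain the optimal growth in $N$. §3.1
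- **A threshold at $N=3$:** when the norm contracts, the worst-case logarithm of the residual has order $-3^t$, $-t3^t$ or $-N^t$, according as $N=2$, $N=3$ or $N\ge4$. When the norm explodes, a small residual guarantees collapse only for $N=2$. §3.2
- **A scale-free contraction:** a Gaussian layer squares the relative residual, uniformly over the sizes of the weights and the input. §3.3
- **Collapse without smallness or boundedness:** we classify the almost sure behavior of deep Gaussian stacks and find the exact base of the rate. §3.4

## 2 Methods

### 2.1 Preliminary

Throughout, $N\ge2$, and the tokens $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$. A head is given by the multilinear maps
$$
\mathcal L(z_0,\dots,z_N)=\frac1{\sqrt d}\sum_{\ell=1}^d\prod_{m=0}^N(z_mW_K^{(m)})_\ell,\qquad 
\mathcal V(z_1,\dots,z_N)_\ell=\prod_{m=1}^N(z_mW_V^{(m)})_\ell .
$$
For $a\in\{1,\dots,n\}^N$, write $x_a=(x_{a_1},\dots,x_{a_N})$ and set
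$$
p_a(z)=\frac{\exp\mathcal L(z,x_a)}{\sum_b\exp\mathcal L(z,x_b)},\qquad f(z)=\sum_ap_a(z)\,\mathcal V(x_a).
$$
A pure unmasked layer with $H$ heads outputs $x_i'=\sum_{h\le H}f_h(x_i)$.

### 2.2 Measuring tokens and weights

Given a norm $|\cdot|$ on $\mathbb R^d$, let
$$
R=\max_i|x_i|,\qquad \rho=\min_i|x_i|,\qquad D=\max_{i,j}|x_i-x_j|.
$$
A prime denotes the value after one layer, and an index $t$ the value after $t$ layers. Up to factors depending only on $n$, $d$ and the norms, $D$ is the size of the residual $\operatorname{res}(X)=X-\mathbf 1x^\top$, where $x$ minimizes that size.

We write $\kappa$ for the maximum over heads of the multilinear operator norm of $\mathcal L$, and $\nu$ for the sum over heads of that of $\mathcal V$. For one head and the Euclidean norm, $\kappa\le d^{-1/2}\prod_m\|W_K^{(m)}\|_2$ and $\nu\le\prod_m\|W_V^{(m)}\|_2$.

### 2.3 Gaussian stacks

In a *Gaussian stack*, all weight entries in all heads and layers are independent. They have law $\mathcal N(0,\sigma_K^2)$ in the $W_K^{(m)}$ and $\mathcal N(0,\sigma_V^2)$ in the $W_V^{(m)}$, with arbitrary $\sigma_K,\sigma_V>0$. We put $\beta=\sigma_K^{N+1}/\sqrt d$ and $\mu=\sigma_V^N$.

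For these stacks we use the Euclidean norm and assume that no input token is zero. Almost surely no token becomes zero later (Lemma D.1).

## 3 Theoretical analysis

### 3.1 Over-smoothing in one layer

Let $\|A\|_{1,\infty}=\sqrt{\|A\|_1\|A\|_\infty}$, and let $K$ and $V$ bound this quantity for the key and value matrices. For one head, the bound of Dussolle and Liò (2025) is
$$
\|\operatorname{res}(X')\|_{1,\infty}\le\frac{2^{2N+3}\gamma}{\sqrt d}K^{N+1}V^N\,\|X\|_{1,\infty}^{2N-2}\,\|\operatorname{res}(X)\|_{1,\infty}^3. \tag{3.1}
$$
The factor $\gamma$ depends on the attention entries. The proof also needs the part of the logits that is nonlinear in the residual to vary by at most $1.256$ along each row.

**Which of these restrictions are necessary?**

> **Theorem 3.1.** For every norm, all weights and every input,
> $$R'\le\nu R^N,\qquad D'\le\frac{N^2}{4}\,\kappa\nu\,R^{2N-2}D^3 .$$
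> For every $N$, the second inequality becomes false in the maximum norm if $N^2/4$ is replaced by $N^2/50$.

The proof is in Appendix A. The upper bound uses the covariance form of the softmax derivative, familiar from Lipschitz estimates (Kim et al., 2021; Castin et al., 2024). The lower bound realizes the Curie–Weiss spin model inside one head.

**Remark 3.2.** In the notation of (3.1), the proof replaces $2^{2N+3}\gamma$ by $d^{3/4}N^2$ and needs no condition on the logits. The factor $d^{3/4}$ comes only from the change of norm.

### 3.2 Worst-case over-smoothing in depth

Corollary 3.2 of Dussolle and Liò (2025) iterates (3.1) with $\max_t\|X^{(t)}\|_{1,\infty}$ in place of $\|X\|_{1,\infty}$. It gives the exponent $3^t$ when this maximum is finite and the initial residual is small.

The next theorem needs only the input. Suppose the constants of every layer are at most $\kappa$ and $\nu$. We normalize $\nu=1$ by multiplying the tokens by $\nu^{1/(N-1)}$, which replaces $\kappa$ by $\kappa\nu^{-(N+1)/(N-1)}$.

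> **Theorem 3.3.** With this normalization:
>
> (i) If $0<R_0<1$, then for any $\kappa$ and $D_0$, as $t\to\infty$,
> $$\log D_t\le\begin{cases}-\theta\,3^t\ \text{ for some }\theta>0,&N=2,\\[2pt] \big(\tfrac43+o(1)\big)\,t\,3^t\log R_0,&N=3,\\[2pt] \big(\tfrac{2N-2}{N-3}+o(1)\big)N^t\log R_0,&N\ge4.\end{cases}$$
> In the maximum norm, the three orders and the constants $\frac43$ and $\frac{2N-2}{N-3}$ are optimal.
>
> (ii) If $N=2$, then for every $R_0>0$,
> $$\sqrt\kappa\,D_t\le R_0^{-2^{t+1}}\big(\sqrt\kappa\,R_0^2D_0\big)^{3^t}.$$
>
> (iii) If $N\ge3$, then for every $\kappa>0$ and $R_0>1$ there are, in the maximum norm, a stack and inputs with arbitrarily small $D_0$ for which $D_t\to\infty$.

The proof is in Appendix B. The threshold comes from a race: each layer cubes the residual and raises the norm to the power $N$.

### 3.3 A scale-free bound for Gaussian layers

By Theorem 3.3(iii), exploding norms can prevent collapse. In that example several tuples tie for the largest logit. Without ties, large logits make the attention almost hard and locally insensitive to the query. For $N=1$, Castin et al. (2024) use this effect to study a fixed generic input whose scale tends to infinity. We need a version that is uniform over inputs.

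**Do large norms slow the collapse for typical weights?**

> **Theorem 3.4.** There are $C,c>0$, depending only on $n,d,N,H$, with the following property. For every input of a Gaussian layer there is a random variable $\xi$ with $\mathbb P(\xi>s)\le Cs^{-c}$ such that, almost surely,
> $$D'\le\xi\mu D\min\Big\{\beta R^{2N-2}D^2,\ \frac1{\beta R^2}\Big\}\quad\text{if }\xi D\le R,$$
> and in all cases
> $$\frac{D'}{R'}\le\xi\Big(\frac DR\Big)^2.$$
> In a Gaussian stack, $\mathbb P(D_t/R_t\to0)\ge1-C(D_0/R_0)^c$.

The proof is in Appendix C. The first term in the minimum is the cubic bound. The second term decreases with $R$, so near consensus a large norm also contracts the residual.

### 3.4 Over-smoothing of deep Gaussian stacks

We now allow any input, however far from consensus. Put $\bar N=\max(3,N)$.

> **Theorem 3.5 (main result).** Consider a Gaussian stack with any $n,d,H,\sigma_K,\sigma_V$, and any input without a zero token. Almost surely there is $\theta>0$ such that exactly one of the following holds for all large $t$.
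>
> (a) *Vanishing.* $R_t\le e^{-\theta N^t}$ and $D_t\le e^{-\theta\bar N^t}$.
>
> (b) *Exploding consensus.* $\rho_t\ge e^{\theta N^t}$ and $D_t\le e^{-\theta\bar N^t}$.
>
> (c) *Polarization.* $\rho_t\ge e^{\theta N^t}$, and the tokens split into two fixed nonempty groups, each of diameter at most $e^{-\theta N^t}$. The angle between tokens of different groups tends to $\pi$.
>
> Each case has positive probability for some inputs. If $D_0>0$, then almost surely on the event $\{D_t/R_t\to0\}$, case (a) or (b) holds and
> $$\liminf_{t\to\infty}\frac1t\log\log\frac1{D_t}=\log\bar N. \tag{3.2}$$

The proof is in Appendix D. By Theorem 3.4, polarization has probability at most $C(D_0/R_0)^c$, whatever the variances.

**Remark 3.6.** An alternative between consensus and antipodal states was found by Fedorov et al. (2026). Their theorem concerns two tokens, $N=1$, and a diffusion limit with skip connections and normalization. The selection of a few extreme tokens by hard attention appears, for $N=1$ and deterministic weights, in Geshkovski et al. (2023) and Alcalde et al. (2024).

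**Consequences.** The earlier bounds tie over-smoothing to small weights and features. At Gaussian initialization, enlarging them does not help: at most two token representations survive. For $N\ge4$, the tokens also merge faster than the cubic law predicts.

## 4 Conclusion

The cubic bound for N-simplicial attention holds unconditionally, with a constant of optimal order $N^2$. In depth it competes with the degree-$N$ growth of the norm. This produces a worst-case threshold at $N=3$ and the base $\max(3,N)$ for Gaussian weights.

The constants in the Gaussian results depend on $n,d,N,H$ and have not been optimized. Masks, skip connections and normalization layers are not covered.

## References

- A. Alcalde, G. Fantuzzi, E. Zuazua (2024). Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv:2407.01602.
- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
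- V. Castin, P. Ablin, G. Peyré (2024). How smooth is attention? arXiv:2312.14820.
- J. Clift, D. Doryn, D. Murfet, J. Wallbridge (2019). Logic and the 2-simplicial Transformer. arXiv:1909.00668.
- Y. Dong, J.-B. Cordonnier, A. Loukas (2021). Attention is not all you need: pure attention loses rank doubly exponentially with depth. arXiv:2103.03404.
- A. Dussolle, P. Liò (2025). How smoothing is N-simplicial attention? arXiv:2512.15600.
- L. Fedorov, M. E. Sander, R. Elie, P. Marion, M. Laurière (2026). Clustering in deep stochastic Transformers. arXiv:2601.21942.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet (2023). The emergence of clusters in self-attention dynamics. arXiv:2305.05465.
- H. Kim, G. Papamakarios, A. Mnih (2021). The Lipschitz constant of self-attention. arXiv:2006.04710.
- P. V. Konda (2026). Identifiability and observability of deep normalized attention. arXiv:2610.09620.
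- M. Lapenna, R. Fioresi, B. Gharesifard (2026). Sinkhorn doubly stochastic attention rank decay analysis. arXiv:2604.07925.
- A. Roy et al. (2025). Fast and simplex: 2-simplicial attention in Triton. arXiv:2507.02754.
- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie (2024). On the role of attention masks and LayerNorm in Transformers. arXiv:2405.18781.

## A Proof of Theorem 3.1: one layer

**Upper bounds.** Each $f_h(x_i)$ is an average of the vectors $\mathcal V_h(x_a)$, so $R'\le\nu R^N$.

Differentiating the softmax in a direction $w$, with $X$ fixed, gives
$$
\partial_wf(z)=\operatorname{Cov}_{a\sim p(z)}\big(\mathcal L(w,x_a),\mathcal V(x_a)\big).
$$
Change the $N$ entries of $a$ one at a time. This shows that $\mathcal L(w,x_a)$ ranges in an interval of length at most $\kappa|w|NR^{N-1}D$. Likewise, for a linear functional $\varphi$ of norm one, $\varphi(\mathcal V(x_a))$ ranges in an interval of length at most $\|\mathcal V\|NR^{N-1}D$.

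A standard deviation is at most half the length of the range. Applying Cauchy–Schwarz, integrating along a segment and summing over heads, we get for all $z,\tilde z$
$$
\Big|\sum_hf_h(z)-\sum_hf_h(\tilde z)\Big|\le\frac{N^2}4\kappa\nu R^{2N-2}D^2\,|z-\tilde z|. \tag{A.1}
$$
Taking $z=x_i$ and $\tilde z=x_j$ proves the bound on $D'$.

**Sharpness.** Apply Lemma A.1 below with $g=1$ and $\kappa=4/(N\varepsilon^2)$, and let $\varepsilon\to0$. The weights (A.3) tend to $e^{2S^2/N}\cosh(4S/N)$. By (A.2),
$$
\frac{D'}{\kappa R^{2N-2}D^3}\longrightarrow\frac N{16}\,\mathbb E\big[|S|\tanh(4|S|/N)\big].
$$
The sign vectors with $|S|<N/2$ have total weight at most $2^Ne^{N/2}\cosh4\le e^{2N}\cosh4$. Those with $|S|=N$ have total weight $2e^{2N}\cosh 4$. Hence $\mathbb P(|S|\ge N/2)\ge2/3$, and the limit is at least $N^2\tanh(2)/48>N^2/50$. ∎

**Proof of Remark 3.2.** The quantity $\|\cdot\|_{1,\infty}$ dominates the spectral norm. So in the Euclidean norm we have $R\le\|X\|_{1,\infty}$, $D\le2\|\operatorname{res}X\|_{1,\infty}$ and $\kappa\nu\le K^{N+1}V^N/\sqrt d$.

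Apply (A.1) with $z=x_i$ and $\tilde z=x$, where $\operatorname{res}X=X-\mathbf 1x^\top$. If each row of a matrix $A'$ has Euclidean norm at most $\lambda$ times that of the same row of $A$, then $\|A'\|_\infty\le\lambda\sqrt d\|A\|_\infty$ and $\|A'\|_1\le\lambda d\|A\|_1$. The remark follows. ∎

**Lemma A.1.** *Take $n=d=2$, $H=1$ and the maximum norm. Let $W_K^{(0)}=(\kappa/\sqrt2)I$, and let all other weights be $I$, so that the constants of the layer are $\kappa$ and $\nu=1$. Let the tokens be $g(e^{\sigma\varepsilon},e^{-\sigma\varepsilon})$ for $\sigma=\pm1$, with $g,\varepsilon>0$. Thus $R=ge^\varepsilon$ and $D=2g\sinh\varepsilon$.*

*The output has the same form, with $g'\ge g^N$ and*
$$
D'=2g^N\,\mathbb E\Big[\sinh(\varepsilon|S|)\tanh\big(\kappa g^{N+1}\sinh\varepsilon\,\sinh(\varepsilon|S|)\big)\Big]. \tag{A.2}
$$
*Here $S=\sigma_1+\dots+\sigma_N$, and $(\sigma_1,\dots,\sigma_N)\in\{\pm1\}^N$ has probability proportional to*
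$$
\exp\big(\kappa g^{N+1}\cosh\varepsilon\,(\cosh\varepsilon S-1)\big)\cosh\big(\kappa g^{N+1}\sinh\varepsilon\,\sinh\varepsilon S\big). \tag{A.3}
$$
*In particular,*
$$
D'\ge\tfrac14\,g^{N-1}D\,\min\{1,\ \kappa g^{N-1}D^2/4\}. \tag{A.4}
$$

**Proof.** For the query $\sigma_0$, the logit is $\kappa g^{N+1}\cosh(\varepsilon(\sigma_0+S))$ and the value is $g^N(e^{\varepsilon S},e^{-\varepsilon S})$. Write $\mathbb E_+$ for the attention average when $\sigma_0=1$.

The two outputs are $g^N(\mathbb E_+e^{\varepsilon S},\mathbb E_+e^{-\varepsilon S})$ and the same vector with its coordinates exchanged. The product of the two coordinates is at least $g^{2N}$ by Cauchy–Schwarz, so $g'\ge g^N$.

Also $D'=2g^N|\mathbb E_+\sinh\varepsilon S|$. Expanding $\cosh(\varepsilon+\varepsilon S)$ and pairing each sign vector with its negative gives (A.2).

The weight (A.3) increases with $|S|$, and at most half of the sign vectors have $S=0$. So $\mathbb P(|S|\ge1)\ge\frac12$. Together with $\tanh y\ge\frac12\min(1,y)$, this gives (A.4). ∎

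## B Proof of Theorem 3.3: worst case in depth

**Upper bounds.** Theorem 3.1 gives $R_t\le R_0^{N^t}$. Put $y_t=\log(\frac N2\sqrt\kappa D_t)$. Then $y_{t+1}\le3y_t+(2N-2)N^t\log R_0$, so for $t\ge s$
$$
y_t\le3^{t-s}y_s+(2N-2)\log R_0\sum_{k=s}^{t-1}3^{t-1-k}N^k. \tag{B.1}
$$
The sum equals $(t-s)3^{t-1}$ if $N=3$, and $(N^t-3^{t-s}N^s)/(N-3)$ otherwise.

Taking $N=2$ and $s=0$ proves (ii). If $R_0<1$, then $D_s\le2R_s\to0$, so we can fix $s$ with $y_s<0$. This proves the bounds in (i).

**Optimality in (i).** Iterate the layer of Lemma A.1, starting from $g=R_0e^{-\varepsilon}$. Then $g_t\ge g^{N^t}$ and $D_t>0$. For large $t$, (A.4) gives
$$D_{t+1}\ge\frac\kappa{16}\,g^{(2N-2)N^t}D_t^3.$$
So for large $s$, the reverse of (B.1) holds for $\log(\sqrt\kappa D_t/4)$, with $g$ in place of $R_0$. Since $\varepsilon$ is arbitrary, the orders and the constants are optimal.

**Part (iii).** Use the same stack, with $\varepsilon$ small enough that $\lambda=\log g>0$. Note that $D_0\to0$ as $\varepsilon\to0$. Put $w_t=\log(\kappa D_t^2/4)+(N-1)N^t\lambda$. By (A.4),
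$$
\log D_{t+1}\ge\log D_t+(N-1)N^t\lambda+\min(0,w_t)-\log4. \tag{B.2}
$$
Since $N\ge3$, it follows that for large $t$
$$
w_{t+1}\ge\min(w_t,3w_t)+(N^2-1)N^t\lambda-\log16\ge\min(w_t,3w_t)+3^{t+1}\lambda .
$$
Thus $w_t/3^t$ increases by at least $\lambda$ per layer while it is negative, and it stays nonnegative afterwards. Then (B.2) gives $D_t\to\infty$. ∎

## C Proof of Theorem 3.4: one Gaussian layer

**Normalization.** Multiplying the input by $\beta^{1/(N+1)}$ and the output by a constant reduces one layer to the case $\beta=\mu=1$. Both inequalities of the theorem are invariant under this change. We may therefore take standard Gaussian weights and drop the factor $d^{-1/2}$.

**Notation.** Let $M=n^N$, let $\bar x$ be the mean token, and let $*$ be an index with $|x_*|=R$. Put
$$
T_a=x_{a_1}\otimes\dots\otimes x_{a_N},\qquad\Delta_{ab}=|T_a-T_b|\le NR^{N-1}\max_m|x_{a_m}-x_{b_m}|,
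$$
where tensors carry the Euclidean norm. We view $\mathcal L(z,T)$ as a bilinear map and $\mathcal V(T)$ as a linear map. With $F(z)=\sum_ap_a(z)T_a$, the layer is $x_i'=\sum_h\mathcal V_h(F_h(x_i))$. Let $\omega$ be the sum of the operator norms of the linear maps $\mathcal V_h$.

Call a nonnegative function $\xi$ of $X$ and of one layer's weights *tame* if $\mathbb P(\xi>s)\le Cs^{-c}$, with constants independent of $X$. Sums, products and positive powers of tame variables are tame, and so is $\omega$. The letter $\xi$ denotes a tame variable that may change from line to line. Along a stack, the Borel–Cantelli lemma gives, almost surely,
$$
\xi_t\le t^C\quad\text{for all large }t. \tag{T}
$$

We will use two facts.

**(G1)** There is a tame $\zeta\ge1$, depending only on $X$ and the key matrices, such that in every head $|\mathcal L(z,T)|\le\zeta|z||T|$ for all $z,T$, and
$$
|\mathcal L(z,T)|\ge|z||T|/\zeta\quad\text{for all }z\in\{x_i,\ x_i-x_j\},\ \ T\in\{T_a,\ T_a-T_b,\ \bar x^{\otimes N}\}.
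$$

**(G2)** For all $i,j$, we have $|x_i'|\ge|F_1(x_i)|/\xi$ and $|x_i'-x_j'|\ge|F_1(x_i)-F_1(x_j)|/\xi$.

The upper bound in (G1) follows from the finiteness of Gaussian moments. For the lower bound, condition on all columns but the first and apply Lemma C.1 to $z\otimes T$. For (G2), condition on the keys and on the other heads, and apply Lemma C.1 to the first output coordinate. In both cases the number of inequalities is bounded, so a union bound applies.

**Proof of the theorem.** The covariance formula can be written as
$$
\partial_wF(z)=\frac12\sum_{a,b}p_a(z)p_b(z)\,\mathcal L(w,T_a-T_b)\,(T_a-T_b). \tag{C.1}
$$
Therefore
$$
|x_i'-x_j'|\le M^2\omega\zeta\,|x_i-x_j|\,\max p_a(z)p_b(z)\Delta_{ab}^2, \tag{C.2}
$$
where the maximum is over heads, tuples $a,b$ and points $z$ of the segment $[x_i,x_j]$.

Assume first that
$$
2N\zeta^2D\le R. \tag{C.3}
$$
Define
$$\eta_{kl}=R^N|x_k-x_l|,\qquad u=\max_{k,l}\min(\eta_{kl},1/\eta_{kl}).$$
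Given $a$ and $b$, choose a slot $m$ that maximizes $|x_{a_m}-x_{b_m}|$, and let $k=a_m$, $l=b_m$.

Consider $\mathcal L(z_0,\dots,z_N)$ with $z_m=x_k-x_l$ and the other $N$ arguments in the convex hull of the tokens. When these arguments all equal $x_*$, its modulus is at least $\eta_{kl}/\zeta$ by (G1). Moving them within the hull changes it by at most $\zeta NR^{N-1}D|x_k-x_l|\le\eta_{kl}/(2\zeta)$. So it has a constant sign, and modulus at least $\eta_{kl}/(2\zeta)$.

If the sign is positive, replacing $b_m$ by $k$ raises the logit of $b$ by at least this amount. If it is negative, replacing $a_m$ by $l$ does the same for $a$. In both cases $p_ap_b\le e^{-\eta_{kl}/(2\zeta)}$. Hence
$$
p_ap_b\Delta_{ab}^2\le N^2R^{-2}\eta_{kl}^2\,e^{-\eta_{kl}/(2\zeta)}\le C\zeta^4u^2R^{-2},
$$
and (C.2) gives
$$
|x_i'-x_j'|\le C\omega\zeta^5u^2R^{-2}\,|x_i-x_j|. \tag{C.4}
$$
Since $u\le\min(R^ND,1)$, the first inequality of the theorem follows.

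Under (C.3) we also have $|F_1(x_i)-x_*^{\otimes N}|\le NR^{N-1}D\le R^N/2$. By (G2),
$$
R^N/\xi\le R'\le\omega R^N. \tag{C.5}
$$
Using $u^2\le u\le R^ND$ in (C.4), we obtain $D'/R'\le\xi(D/R)^2$. If (C.3) fails, then $D'/R'\le2\le2(2N\zeta^2)^2(D/R)^2$. This proves the second inequality.

Its constants do not depend on the variances. The last claim is therefore Lemma C.3 with $Z=D/R$ and $k=2$. ∎

The first lemma is a special case of the inequality of Carbery and Wright (2001). We include a direct proof.

**Lemma C.1.** *Let $0\ne T\in(\mathbb R^d)^{\otimes k}$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors. For all $y\in\mathbb R$ and $\varepsilon>0$,*
$$\mathbb P\big(|\langle T,g_1\otimes\dots\otimes g_k\rangle+y|\le\varepsilon|T|\big)\le C_{d,k}\,\varepsilon^{1/k}.$$

**Proof.** For $k=1$ this is the bound on the Gaussian density. For $k>1$, fix the last index so that the slice $T_1$ satisfies $|T_1|\ge|T|/\sqrt d$. Given $g_1,\dots,g_{k-1}$, the form is Gaussian, with standard deviation at least $|\langle T_1,g_1\otimes\dots\otimes g_{k-1}\rangle|$.

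By induction, this exceeds $\varepsilon^{1-1/k}|T|$ outside an event of probability $C\varepsilon^{1/k}$. When it does, the conditional probability in question is at most $\varepsilon^{1/k}$. ∎

**Lemma C.2.** *Let $\mathcal F_t$ be generated by the first $t$ layers, and let $G_0\supseteq G_1\supseteq\cdots$ be events determined by the stack. Almost surely on $\{\limsup_t\mathbb P(G_t\mid\mathcal F_t)>0\}$, all the $G_t$ occur.*

**Proof.** For $t\ge s$ we have $\mathbb P(G_s\mid\mathcal F_t)\ge\mathbb P(G_t\mid\mathcal F_t)$. By Lévy's zero–one law, the left side tends almost surely to the indicator of $G_s$. ∎

**Lemma C.3.** *Let $Z\ge0$ be a function of $X$, let $k\ge2$, and let $\xi$ be tame. Suppose that $Z'\le\xi Z^k$ whenever $\xi Z\le1$. Then $\mathbb P(Z_t\to0)\ge1-CZ_0^c$. Almost surely on $\{Z_t\to0\}$, there is $\theta>0$ with $Z_t\le e^{-\theta k^t}$ for all large $t$.*

**Proof.** If $Z\le\frac12$, then outside an event of probability $CZ^{c}$ we have $\xi\le Z^{-1/2}$, and hence $Z'\le Z^{3/2}$. Summing these probabilities along the stack shows that, for $Z_0\le\frac12$, the inequality $Z_{t+1}\le Z_t^{3/2}$ holds for all $t$ with probability at least $1-CZ_0^c$. This proves the first claim, after enlarging $C$ to cover $Z_0>\frac12$.

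Apply Lemma C.2 to the event that $Z_{t+1}\le Z_t^{3/2}$ for all large $t$. Almost surely on $\{Z_t\to0\}$ this event occurs, so $-\log Z_t$ grows at least exponentially.

By (T), we then have $\log Z_{t+1}\le k\log Z_t+C\log t$ for large $t$. So for large $s$ and all $t\ge s$,
$$k^{-t}\log Z_t\le k^{-s}(\log Z_s+C'\log s).$$
The right side is negative once $s$ is large enough. ∎

## D Proof of Theorem 3.5: deep Gaussian stacks

Rescale the tokens so that $\beta=1$. The estimates of Appendix C remain valid, with constants that may now depend on the variances.

**Step 1: the norms.** Since $R'\le\omega R^N$, Lemma C.3 applies to $Z=R$ with $k=N$.

Next, let $a$ maximize the logit of token $i$ in a given head. By (G1), $p_b(x_i)\le e^{-|x_i|\Delta_{ab}/\zeta}$. Hence
$$
|F(x_i)-T_a|\le\sum_b\Delta_{ab}\,e^{-|x_i|\Delta_{ab}/\zeta}\le M\zeta/\rho. \tag{D.1}
$$
As $|T_a|\ge\rho^N$, (G2) gives $\rho'\ge\rho^N/\xi$ whenever $\rho\ge2M\zeta$. So Lemma C.3 also applies to $Z=1/\rho$ with $k=N$.

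By Lemma D.2 below, almost surely $R_t\to0$ or $\rho_t\to\infty$. Therefore $R_t\le e^{-\theta N^t}$ for all large $t$, or $\rho_t\ge e^{\theta N^t}$ for all large $t$.

In the first case $D_t\le2R_t$. Moreover, Theorem 3.1 (with $\kappa\le\zeta$ and $\nu\le\omega$) and (T) give $D_{t+1}\le D_t^3$ for large $t$. These two bounds prove (a). In Steps 2 and 3 we work on the event $\{\rho_t\to\infty\}$.

**Step 2: each pair merges or becomes antipodal.** Suppose that $2\zeta^2|x_i-x_j|\le\rho$. By (G1), every $z\in[x_i,x_j]$ satisfies $|\mathcal L(z,T_a-T_b)|\ge\rho\Delta_{ab}/(2\zeta)$. Hence
$$p_ap_b\Delta_{ab}^2\le\Delta_{ab}^2e^{-\rho\Delta_{ab}/(2\zeta)}\le8\zeta^2/\rho^2,$$
and (C.2) gives
$$
|x_i'-x_j'|\le\xi\rho^{-2}|x_i-x_j|. \tag{D.2}
$$

Say that $i$ and $j$ *agree* in a layer if, in each head, some tuple maximizes the logits of both. Let $\chi$ be the cosine of their angle. We claim that if $\chi\ge-1+\varepsilon$, they agree with probability at least $c(\varepsilon)>0$.

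Fix a head and condition on $W_K^{(1)},\dots,W_K^{(N)}$. The query vectors for which a given tuple is a maximizer form a cone. These $M$ cones cover $\mathbb R^d$, so one of them has standard Gaussian measure at least $1/M$. The vectors $x_iW_K^{(0)}/|x_i|$ and $x_jW_K^{(0)}/|x_j|$ are standard Gaussian with correlation $\chi$.

- If $\chi\ge0$, they are conditionally i.i.d. given a common Gaussian component. By Jensen's inequality, both lie in that cone with probability at least $M^{-2}$.
- If $-1+\varepsilon\le\chi<0$, fix a ball in $\mathbb R^{2d}$ whose complement has standard Gaussian measure at most $M^{-2}/2$. On this ball their joint density is at least $c(\varepsilon)$ times the standard one. So both lie in the cone with probability at least $c(\varepsilon)M^{-2}/2$.

The heads are independent, so the claim follows.

Apply Lemma C.2 with $G_t=\{i\text{ and }j\text{ agree at some time}\ge t\}$. Almost surely, if $\chi_t\not\to-1$, the pair agrees infinitely often. At each such time, (D.1) gives $|x_i'-x_j'|\le\xi/\rho$, which is at most $1$ for large $t$ by (T). From a sufficiently late such time on, (D.2) applies at every layer, by induction and (T). It gives
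$$|x_i^{(t+1)}-x_j^{(t+1)}|\le1/\rho_t .$$

The relation $|x_i^{(t)}-x_j^{(t)}|\to0$ is an equivalence relation. Tokens in the same class have $\chi_t\to1$, so they satisfy the last bound. Tokens in different classes have $\chi_t\to-1$. Three unit vectors cannot have all pairwise inner products below $-\frac12$, so there are at most two classes.

Two classes give (c). One class gives $D_t\le e^{-\theta N^t}$ after decreasing $\theta$, which is (b) when $N\ge3$.

**Step 3: the cubic rate for $N=2$.** Let $Z=R^2D=\max_{i,j}\eta_{ij}$. Theorem 3.1 gives $Z'\le\xi Z^3$. Since $D\le Z$ when $R\ge1$, Lemma C.3 reduces (b) to showing that $Z_t\to0$ on the one-class event.

On that event, (C.3) holds for all large $t$. By (C.4) and (C.5), it implies
$$
\eta_{ij}'\le\phi\,\eta_{ij}\ \text{ for all }i,j,\qquad\text{where }\phi=C\omega^3\zeta^5u^2. \tag{D.3}
$$
Choose $\alpha>0$ such that $\mathbb E(\omega^3\zeta^5)^\alpha$ is bounded uniformly in $X$. Then choose $\Lambda>1$ such that $\mathbb E\phi^\alpha\le\frac18$ whenever $u<1/\Lambda$. Call a time *critical* if $u\ge1/\Lambda$, that is, if some $\eta_{ij}$ lies in $[1/\Lambda,\Lambda]$. We use two kinds of events.

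- *At a critical time,* $\phi<\Lambda^{-2}$ has conditional probability at least some $q>0$. Indeed $u\le1$, $\zeta$ is tame, and $\omega$ is independent of $\zeta$ and arbitrarily small with positive probability.
- *From a non-critical time,* let $\Pi_k$ be the product of the next $k$ factors $\phi$ if these $k$ times are all non-critical, and $0$ otherwise. Then $\mathbb E\Pi_k^\alpha\le8^{-k}$. So with conditional probability at least $1-\sum_{k\ge1}4^{-k}=\frac23$, we have $\Pi_k^\alpha\le2^{-k}$ for all $k$.

Starting at any time $t$, require the first event at each critical time and the second on each non-critical stretch, up to the $n^2$-th critical time. This has conditional probability at least $(2q/3)^{n^2}$.

Suppose it happens, and that (D.3) holds at all times $\ge t$. A pair with $\eta_{ij}<1/\Lambda$ at the start of a stretch or of a critical step still has this property at its end. Each critical step creates a new such pair. There are fewer than $n^2$ pairs, so the $n^2$-th critical time never comes. The last stretch is then infinite, and $Z$ tends to $0$ along it.

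Thus the decreasing events $G_t=\{\text{(D.3) fails at some time}\ge t\}\cup\{Z\to0\}$ have conditional probabilities bounded below. By Lemma C.2 they all occur almost surely. Hence $Z_t\to0$ on the one-class event, which proves (b).

**Step 4: the base is exact.** Suppose $D>0$, and take $w=x_i-x_j$ with $|w|=D$. Integrating (C.1) along $[x_j,x_i]$ in the first head gives
$$
\mathcal L\big(w,F_1(x_i)-F_1(x_j)\big)=\frac12\int_0^1\sum_{a,b}(p_ap_b)(x_j+sw)\,\mathcal L(w,T_a-T_b)^2\,ds .
$$
For $a=(i,*,\dots,*)$ and $b=(j,*,\dots,*)$, (G1) gives $|\mathcal L(w,T_a-T_b)|\ge R^{N-1}D^2/\zeta$. So the integral is positive, and $D'>0$ almost surely by (G2).

If moreover $N\zeta R^ND\le1$, then at each point of the segment the logits differ by at most $1$, so every $p_a\ge1/(eM)$. The left side is at most $\zeta D\,|F_1(x_i)-F_1(x_j)|$. With (G2), we obtain
$$
D'\ge R^{2N-2}D^3/\xi. \tag{D.4}
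$$

Now work on $\{D_t/R_t\to0\}$. Case (c) is excluded, since there $D_t\ge R_t$ for large $t$. So (a) or (b) holds, which gives "$\ge$" in (3.2).

By Theorem 3.4 and Lemma C.3, $D_t/R_t$ decays doubly exponentially. Hence (C.3) and (C.5) hold for large $t$, and $|\log R_t|=O(N^t)$. There are two possibilities.

- If $N\zeta_tR_t^ND_t>1$ infinitely often, then $\log(1/D_t)=O(N^t)$ along those times.
- Otherwise (D.4) gives $\log(1/D_{t+1})\le3\log(1/D_t)+O(N^t)$ for large $t$. Hence $\log(1/D_t)=O(t\bar N^t)$.

Either way, "$\le$" holds in (3.2).

**Step 5: all cases occur.** By Step 1, case (a) has positive probability when $R_0$ is small. By Step 1 and Theorem 3.4, case (b) has positive probability when $\rho_0$ is large and $D_0/R_0$ is small.

For (c), take $n=2$ and $x_2=-x_1$ with $|x_1|$ large. The family $(T_a)$ is invariant under negation, so $F(-z)=-F(z)$, and the two tokens remain opposite. With positive probability $\rho_t\to\infty$, and then (c) holds. ∎

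It remains to prove the alternative used in Step 1. The difficulty is to rule out trajectories on which some tokens grow while others stay small.

**Lemma D.1.** *Suppose no token is zero, and let $\tau_i=\max\{0,\max_a\mathcal L_1(x_i,T_a)/|x_i|\}$. Then:*

1. *$|x_i'|\ge\min(\tau_i,|x_i|\tau_i^2)/\xi$;*
2. *$\mathbb P(|x_i'|<\varepsilon|\bar x|^N)\to0$ as $\varepsilon\to0$, uniformly over inputs with $|x_i|R^N\le1$;*
3. *$x_i'\ne0$ almost surely.*

**Proof.** In the first head, write $W_K^{(0)}=sU$, where $s$ is the Frobenius norm. Then $s$ is independent of $U$ and has a bounded density, and both $s$ and $1/s$ are tame.

Condition on $U$ and on the other key matrices. The numbers $y_a=\mathcal L_1(x_i,T_a)/(s|x_i|)$ are now fixed, and $p_a\propto e^{s|x_i|y_a}$. Let $\psi(s)=\sum_ap_ay_a$. Then $\psi'(s)=|x_i|\operatorname{Var}_p(y)\ge0$, and (G1) gives
$$|F_1(x_i)|\ge s|\psi(s)|/\zeta.$$
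By (G2), it suffices to bound $|\psi(s)|$ from below.

(1) We may assume $\tau_i>0$. Put $\hat y=\max_ay_a=\tau_i/s$. A maximizer has probability at least $1/M$, so $\psi'\ge|x_i|\hat y^2/(4M)$ wherever $\psi\le\hat y/2$. For $\varepsilon\le\frac12$, the set of $s>0$ with $|\psi(s)|\le\varepsilon\min(\hat y,|x_i|\hat y^2)$ is therefore an interval of length at most $8M\varepsilon$. It has probability $O(\varepsilon)$, which proves (1).

(2) Fix $L$. Outside an event whose probability tends to $0$ as $L\to\infty$, uniformly in $X$, we have $s\le L$ and $\max_a|y_a|\le LR^N$. For parameters in $[0,L]$, each $p_a$ is then within a factor $B=e^{2L^2}$ of $1/M$. So $\psi'$ is within a factor $B$ of $\psi'(0)$.

If $2LB\psi'(0)\le|\psi(0)|$, then $|\psi|\ge|\psi(0)|/2$ on $[0,L]$. Otherwise $\psi'\ge|\psi(0)|/(2LB^2)$ there, so $|\psi|<\varepsilon|\psi(0)|$ on a set of length at most $4LB^2\varepsilon$.

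The uniform average of the $T_a$ is $\bar x^{\otimes N}$, so $s|\psi(0)|\ge|\bar x|^N/\zeta$ by (G1). Taking $L$ large and then $\varepsilon$ small proves (2).

(3) By (G1), all the $y_a$ are nonzero almost surely. So $\psi$ is strictly increasing or a nonzero constant, and $\psi(s)\ne0$ almost surely. ∎

**Lemma D.2.** *Almost surely, $R_t\to0$ or $\rho_t\to\infty$.*

**Proof.** By the two applications of Lemma C.3 in Step 1, there is $r>1$ such that this event has probability at least $\frac12$ from any state with $R\le1/r$ or $\rho\ge r$. Call such states *decided*.

By Lemma C.2, it suffices to show that a decided state is reached with probability bounded below, uniformly over states without a zero token. Let $R_\star\ge r$ be a large constant, to be fixed in Case 3.

*Case 1: $R\le R_\star$.* The event $\omega\le1/(rR_\star^N)$ has positive probability and gives $R'\le1/r$.

*Case 2: $|\bar x|\ge1$.* We steer the state through at most $n+3$ layers. The symbols $\gtrsim$ and $\asymp$ hide positive constants independent of the state. These constants worsen only a bounded number of times.

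Given the current state, choose a unit vector $v$ with $|\langle v,x_i\rangle|\gtrsim|x_i|$ for all $i$ and $\langle v,x_*\rangle>0$. Such a vector exists, by a union bound for a uniformly random one. Split the indices into $I_+$ and $I_-$ according to the sign of $\langle v,x_i\rangle$, and let $R_-=\max_{j\in I_-}|x_j|$.

In the first head, impose the following conditions:

- the first column of $W_K^{(0)}$ is close to $\pm v$, for a sign of our choice;
- the first columns of $W_K^{(1)},\dots,W_K^{(N)}$ are close to $v$;
- all other columns of these matrices are close to $0$.

This event has probability $\gtrsim1$. On it, $\mathcal L_1(x_i,T_a)$ equals $\pm\langle v,x_i\rangle\prod_m\langle v,x_{a_m}\rangle$ up to a relative error of at most $\frac12$. Testing the tuples $(*,\dots,*)$ and $(j,*,\dots,*)$ with $j\in I_-$, the two signs give two moves:

- **keep:** $\tau_i\gtrsim R^N$ on $I_+$, and $\tau_i\gtrsim R_-R^{N-1}$ on $I_-$;
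- **swap** (if $I_-\ne\emptyset$): $\tau_i\gtrsim R^N$ on $I_-$, and $\tau_i\gtrsim R_-R^{N-1}$ on $I_+$.

We now discard events of much smaller probability. By Lemma D.1 and the tameness of $\omega$, each move still has probability $\gtrsim1$ and also ensures
$$
R'\lesssim R^N,\qquad|x_i'|\gtrsim\min(\tau_i,|x_i|\tau_i^2),\qquad|x_i'|\gtrsim|\bar x|^N\ \text{ if }|x_i|\le R^{-N}.
$$

Suppose $R\gtrsim1$ and $|x_i|\gtrsim R^{-N}$, and apply *keep*. If $i\in I_+$, then $|x_i'|\gtrsim R^N$. In particular $R'\asymp R^N$. If $i\in I_-$, then $\tau_i\gtrsim R^{-1}$, so $|x_i'|\gtrsim R^{-N-2}\gtrsim(R')^{-N}$, because $N+2\le N^2$. Hence *keep* preserves the property
$$
R\gtrsim1,\qquad\rho\gtrsim R^{-N}. \tag{D.5}
$$
A first *keep* also establishes (D.5). Indeed $R\ge|\bar x|\ge1$ initially, and the tokens with $|x_i|\le R^{-N}$ get $|x_i'|\gtrsim1$.

From then on we maintain a set $\Gamma$, initially empty, of indices known to satisfy $|x_i|\gtrsim R$. At each layer we recompute $I_\pm$ and act as follows.

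1. If $I_-$ is empty or meets $\Gamma$, apply *keep*. Every $\tau_i\gtrsim R^N$, so $\rho'\gtrsim1$. Stop.
2. Otherwise $\Gamma\subseteq I_+$. If $\Gamma\ne I_+$, apply *keep* and replace $\Gamma$ by $I_+$. This enlarges $\Gamma$, so it happens at most $n$ times.
3. If $\Gamma=I_+$ and $I_-\neq\emptyset$, apply *swap*. Tokens in $I_-$ get size $\asymp R^N$. Tokens in $I_+$ have $|x_i|\gtrsim R$ and $\tau_i\gtrsim R^{-1}$, so they get size $\gtrsim R^{-1}$. The new state therefore satisfies $R\gtrsim1$ and $\rho\gtrsim R^{-1/2}$. One more *keep* has $\tau_i\gtrsim\rho R^{N-1}\gtrsim R^{1/2}$ for all $i$, so $\rho'\gtrsim1$. Stop.

We have reached $\rho\gtrsim1$ with probability $\gtrsim1$. In the last layer, multiply $W_V^{(1)}$ in every head by the same large constant, so that $\rho\ge r$. By absolute continuity, a fixed invertible linear map sends sets of Gaussian measure $\gtrsim1$ to sets of Gaussian measure $\gtrsim1$. This settles Case 2.

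*Case 3: $R>R_\star$ and $|\bar x|<1$.* By (G1), the $M$ numbers $\mathcal L_1(x_i,T_a)/|x_i|$ have mean at least $-\zeta$, and one of them has modulus at least $R^N/\zeta$. Whatever its sign,
$$\tau_i\ge R^N/(M\zeta)-\zeta.$$
By Lemma D.1, outside an event of probability $CR^{-c}$ we have
$$
|x_i'|\ge R^{-1/2}\min(R^N,|x_i|R^{2N})\quad\text{for all }i.
$$
This gives $R'\ge R^{3/2}$ and $\rho'\ge\min(r,2\rho)$.

Repeat this step as long as $|\bar x|<1$. If $R_\star$ is large enough, the failure probabilities sum to at most $\frac12$. Since $\rho>0$ doubles until it reaches $r$, with probability at least $\frac12$ we arrive after finitely many layers at a decided state or at Case 2. ∎
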